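# Exact almost sure rates and consistency thresholds for Bernstein estimators on a hypercube under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bernstein density estimator of degree $m$ for a stationary $\alpha$-mixing sequence with a continuous density $f$ on $[0,1]^d$, where $m=m_n$ is non-decreasing and unbounded. Let $f^*$ be the largest value of $f$ at a vertex. If $\alpha(k)=O(e^{-\theta k})$ and $m^d=o(n/(\log n\log\log n))$, then the maximal deviation of the estimator from its mean, divided by $(2m^d\log m\log\log n/n)^{1/2}$, almost surely has upper limit at most $(df^*/\theta)^{1/2}$. For every $f$, some such sequence attains this constant. When $f^*>0$, we give series tests on $m_n$ that are necessary and sufficient for strong uniform consistency over the class of geometrically mixing sequences, and over each class $\alpha(k)=O(k^{-a})$, $a>0$. For the Bernstein distribution function estimator with smooth $F$ and geometric mixing, the worst-case distance from the empirical distribution function is shown to be of exact order $n^{-1/2}m^{-1/4}\log n$ when $n^{2/3+\varepsilon}\le m\le n^{2-\varepsilon}$.

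*MSC:* primary 62G07, 62G20; secondary 60F15

*Keywords:* Bernstein polynomials; Law of the iterated logarithm; Non-parametric density estimation; Strong consistency; Strong mixing

## 1. Introduction

Let $X_1,X_2,\dots$ be a strictly stationary sequence in $\Omega=[0,1]^d$, $d\ge1$, with distribution function $F$ and empirical distribution function $F_n$. With $b_k(m,x)=\binom mk x^k(1-x)^{m-k}$, the Bernstein estimator of $F$ is

$$\tilde F_{n,m}(x)=\sum_{k\in\{0,\dots,m\}^d}F_n(k/m)\prod_{j=1}^d b_{k_j}(m,x_j).\tag{1.1}$$

When $F$ has a density $f$, it is estimated by

$$\tilde f_{n,m}(x)=\frac{m^d}{n}\sum_{k\in\{0,\dots,m-1\}^d}\#\{i\le n:X_i\in Q_{m,k}\}\prod_{j=1}^d b_{k_j}(m-1,x_j),\tag{1.2}$$

where $Q_{m,k}=\prod_j(k_j/m,(k_j+1)/m]$. We write $T_m=E\tilde f_{n,m}$, and $\|\cdot\|$ for the supremum norm on $\Omega$.

For independent data, (1.2) goes back to Vitale (1975) and, in two dimensions, to Tenbusch (1994). Gawronski (1985) obtained univariate strong laws by a comparison with ordinary kernel estimators. Babu et al. (2002) gave uniform rates on all of $[0,1]$, and Lu (2015) showed that better rates hold on interior intervals. The larger variance at the boundary was quantified by Leblanc (2012) and Ouimet (2022). On the simplex, Ouimet (2021) bounded the stochastic error by $O(m^{d-1/2}(\log n/n)^{1/2})$. For mixing data, Bouezmarni et al. (2010) treated the Bernstein copula density, and Daayeb et al. (2025) gave pointwise results for the related Dirichlet kernel estimator.

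The closest work is that of Babu and Chaubey (2006). For $d=2$, Lipschitz $f$ and geometric mixing, their Theorem 3.1 gives

$$\|\tilde f_{n,m}-T_m\|=O(mn^{-1/2}\log n+m^2n^{-3/4+\varepsilon})\quad\text{a.s.},\tag{1.3}$$

and strong uniform consistency for $m\le n^{3/8-\varepsilon}$.

Here we replace (1.3) by a law of the iterated logarithm, for continuous $f$ and non-decreasing $m_n\to\infty$. It holds under the same mixing condition whenever $m^d=o(n/(\log n\log\log n))$, and its constant is the best possible over that mixing class (Theorem 3.1). The constant depends on $f$ only through its values at the vertices. In smaller ranges of $m$, the theorem also gives the exact limit when the joint densities are bounded, which appears to be new even for independent data, and the worst-case order under summable polynomial mixing rates. For densities positive at a vertex, Theorem 3.2 identifies exactly the degrees that guarantee strong uniform consistency in each mixing class.

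Section 2 contains the probabilistic tools. It also sharpens Theorem 2.2 of Babu and Chaubey (2006) and answers, for $n^{2/3+\varepsilon}\le m\le n^{2-\varepsilon}$, the question on optimal rates in their Remark 2.1.

Several ideas are borrowed. The coupling, the Fuk–Nagaev type bound and the use of random signs in chaining follow Rio (2017). Splitting a sum into residue classes goes back to Hoeffding (1963). Our extremal sequences are moving extremes of a Poisson process (de Haan, 1984), whose mixing is controlled in the spirit of Dombry and Eyi-Minko (2012). Long holding times near a singular point were used for counterexamples by Doukhan et al. (1994). For independent data, iterated logarithms govern a single shrinking cell; see Deheuvels (1974) and Deheuvels and Mason (1994).

**Definition.** Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $j\ge1$, $A\in\sigma(X_i,i\le j)$ and $B\in\sigma(X_i,i\ge j+k)$. We use the following conditions.

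- **(G)** $\alpha(k)=O(e^{-\theta k})$, for a given $\theta>0$.
- **(P$_a$)** $\alpha(k)=O(k^{-a})$, for a given $a>0$.
- **(B)** The vectors $(X_1,X_k)$, $k\ge2$, have densities with a common bound.

## 2. Almost sure behaviour of $\tilde F_{n,m}$

We put

$$\mu_n(g)=\sum_{i\le n}\{g(X_i)-Eg(X_i)\},\qquad \rho_{n,m}=n^{-1/2}m^{-1/4}\log n.$$

For $A\subset\Omega$, we write $\mu_n(A)=\mu_n(1_A)$, $P(A)=P(X_1\in A)$, and $|A|$ for the volume. The letters $C,c$ denote positive constants, independent of sample sizes and degrees, that may change from line to line.

**Theorem 2.1.** (i) *Assume* (G) *and that $F$ has Lipschitz first-order partial derivatives on $\Omega$. Then a.s., for all large $n$ and all $1\le m\le n^2(\log n)^{-4}$,*

$$\|\tilde F_{n,m}-F_n\|\le C(m^{-1}+\rho_{n,m}).$$

(ii) *For every $\theta>0$ there is a stationary sequence, uniformly distributed on $\Omega$ and satisfying* (G), *with the following property. If $n^{2/3+\varepsilon}\le m_n\le n^{2-\varepsilon}$ for some $\varepsilon>0$, then*

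$$\liminf_{n\to\infty}\|\tilde F_{n,m_n}-F_n\|/\rho_{n,m_n}>0\quad a.s.$$

The proof rests on three lemmas, which also serve in Section 3.

**Lemma 2.1.** *Let $|g|\le1_A$ and $P(A)\le p\le1$. Under* (G), *uniformly in $j$,*

$$j^{-1}\operatorname{Var}\mu_j(g)\le Cp\log(e/p),\qquad j^{-1}\operatorname{Var}\mu_j(g)\le(1+o(1))\,\theta^{-1}p\log(1/p)\ \text{ as }p\to0.$$

*Under* (P$_a$) *with $a>1$, we have $j^{-1}\operatorname{Var}\mu_j(g)\le Cp^{1-1/a}$.*

**Proof.** Split the indices into residue classes modulo $L$. Covariances at lag $k$ are at most $4\alpha(k)$ in absolute value, so the Cauchy–Schwarz inequality across classes gives

$$\operatorname{Var}\mu_j(g)\le jL\Big(p+8\sum_{i\ge1}\alpha(iL)\Big).$$

Take $L=\lceil\theta^{-1}(\log(e/p)+\log\log(e/p))\rceil$ under (G), and $L=\lceil p^{-1/a}\rceil$ under (P$_a$). □

**Lemma 2.2.** *Let $|g|\le1$, and let $q,N$ be positive integers.*

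(a) *If $\operatorname{Var}\mu_q(g)\le qv$, then for $\lambda>0$,*

$$P\Big(\max_{n\le N}|\mu_n(g)|\ge\lambda\Big)\le4\exp\Big(-c\min\Big\{\frac{\lambda^2}{Nv},\frac\lambda q\Big\}\Big)+\frac{16N\alpha(q)}\lambda.\tag{2.1}$$

*If $\lambda\ge16q$, the first term can be replaced by $4\{eNv/(q\lambda)\}^{\lambda/(8q)}$.*

(b) *For each $\varepsilon\in(0,1/2)$ there are an integer $K\ge1/\varepsilon$ and a $\delta>0$, depending only on $\varepsilon$, with the following property. Let $\ell=Kq$, $t\ge1/\delta$ and $\lambda=\sigma(2Nt)^{1/2}$. Suppose that $qt\le\delta\lambda$, $\operatorname{Var}\mu_\ell(g)\le\ell\sigma^2$ and $\operatorname{Var}\mu_q(g)\le2q\sigma^2$. Then*

$$P\Big(\max_{n\le N}|\mu_n(g)|>(1+\varepsilon)\lambda\Big)\le4e^{-(1+\varepsilon)t}+\frac{16N\alpha(q)}{\varepsilon\lambda}.\tag{2.2}$$

*If moreover $\operatorname{Var}\mu_\ell(g)=\ell\sigma^2$, then for either sign,*

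$$P\big(\pm\mu_N(g)\ge(1-\varepsilon)\lambda\big)\ge e^{-t}-\frac{16N\alpha(q)}{\varepsilon\lambda}.\tag{2.3}$$

**Proof.** We use Lemma 5.2 of Rio (2017). If $Y$ takes values in an interval of length $b$ and $\mathcal A$ is a $\sigma$-field, then an extra independent uniform variable allows one to construct a copy $Y^*$ of $Y$, independent of $\mathcal A$, with $E|Y-Y^*|\le2b\,\alpha(\mathcal A,\sigma(Y))$.

Cut the indices into alternating blocks of lengths $\ell\ge q$ and $q$, and let $r=\lfloor N/(\ell+q)\rfloor$. Apply the coupling successively to the blocks of each kind. This gives i.i.d. copies $U_1,\dots,U_r$ of $\mu_\ell(g)$, i.i.d. copies $V_1,\dots,V_r$ of $\mu_q(g)$, and a variable $W\ge0$ such that

$$\max_{n\le N}\Big|\mu_n(g)-\sum_{j\le n/(\ell+q)}(U_j+V_j)\Big|\le W+4\ell,\qquad EW\le4N\alpha(q).\tag{2.4}$$

Consider independent centred summands bounded by $b$, with total variance at most $s^2$. The maximal inequalities of Bernstein and Bennett bound the probability that some partial sum reaches $x$ in absolute value by

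$$2\exp\{-x^2/(2s^2+bx)\}\quad\text{and}\quad2\{es^2/(bx)\}^{x/b}.\tag{2.5}$$

For (a), take $\ell=q$. If $\lambda\ge16q$, use (2.5) with $x=\lambda/4$, $b=2q$, $s^2=Nv/2$ for both sums, and Markov's inequality for $P(W\ge\lambda/4)$. If $\lambda<16q$, then (2.1) is trivial for small $c$.

For (b), choose first $K$ large and then $\delta$ small. The $V_j$ have total variance at most $\lambda^2/(Kt)$. By (2.5), their partial sums reach $\varepsilon\lambda/8$ with probability at most

$$2\exp\{-t\varepsilon^2/(64(2/K+\delta))\}\le2e^{-3t}.$$

Also $4\ell\le\varepsilon\lambda/8$. Hence, outside an event of probability $2e^{-3t}+16N\alpha(q)/(\varepsilon\lambda)$, every $\mu_n(g)$ is within $\varepsilon\lambda/2$ of the corresponding partial sum of the $U_j$. These partial sums reach $(1+\varepsilon/2)\lambda$ with probability at most

$$2\exp\{-(1+\varepsilon/2)^2t/(1+3K\delta)\}\le2e^{-(1+\varepsilon)t}.$$

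This proves (2.2).

For (2.3) we use Kolmogorov's lower bound (Stout, 1974, Theorem 5.2.2). Given $\gamma>0$, a sum of independent centred variables bounded by $b$, with variance $s^2$, exceeds $xs$ with probability at least $e^{-(1+\gamma)x^2/2}$, provided that $x$ and $s/(bx)$ exceed constants depending only on $\gamma$.

Here $b=2\ell$ and $s^2=r\ell\sigma^2$. Since $\sigma^2\le\ell$, the condition $qt\le\delta\lambda$ gives $\ell/N\le2K^2\delta^3$, so that $(1-\varepsilon/2)N\le r\ell\le N$. For $x=(1-\varepsilon/2)\lambda/s$ we therefore have $t/2\le x^2/2\le(1-\varepsilon/2)t$ and $bx/s\le4K\delta$. With $\gamma=\varepsilon/4$,

$$P\Big(\pm\sum_jU_j\ge(1-\varepsilon/2)\lambda\Big)\ge e^{-(1-\varepsilon/4)t}\ge e^{-t}+2e^{-3t},$$

and (2.3) follows. □

All the extremal examples come from one construction. Let $\psi(k)$ be $e^{-\theta k}$ or $k^{-a}$, and put $h(y)=\min\{k\ge1:\psi(k)\le y\}$ for $y>0$. Take a Poisson process on $\mathbb Z\times(0,\infty)$ with intensity $dy/h(y)$ above each integer. Say that a point $(s,y)$ *covers* the times $s,\dots,s+h(y)-1$. Let $Z_i$ be the smallest level $y$ of a point covering $i$.

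**Lemma 2.3.** *The sequence $(Z_i)$ is stationary and standard exponential. If $(\xi_i)$ is i.i.d. and independent of the Poisson process, then $(Z_i,\xi_i)$ has $\alpha(k)\le\psi(k)$. Moreover, for $y>0$ and $k\ge0$,*

$$\operatorname{Cov}(1_{\{Z_0\le y\}},1_{\{Z_k\le y\}})\ge ye^{-2y}(1-k/h(y))_+,\tag{2.6}$$

$$P\Big(\min_{1\le i\le n}Z_i>y\Big)\ge\exp\{-y-ny/h(y)\}.\tag{2.7}$$

**Proof.** The levels of the points covering a given time form a Poisson process of unit rate. Thus $Z_i$ is exponential.

The variables $Z_i$, $i\le0$, depend only on points with $s\le0$. Deleting these points leaves $(Z_i)_{i\ge k}$ unchanged unless one of them covers $k$. This has probability at most $\int(1-k/h(y))_+\,dy\le\psi(k)$. The modified future is independent of the past, which gives the mixing bound.

The covariance in (2.6) equals $e^{-2y}\big(\exp\int_0^y(1-k/h(z))_+\,dz-1\big)$. The probability in (2.7) equals $\exp\big(-\int_0^y(n+h(z)-1)/h(z)\,dz\big)$. Both bounds follow because $h$ is non-increasing. □

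**Proof of Theorem 2.1.** (i) Put $G_n=F_n-F$, and let $x\ne x'$ lie on the grid of mesh $1/n$. Since $F$ is Lipschitz, Lemma 2.1 applies to $g=1_{[0,x]}-1_{[0,x']}$ and gives $v=C|x-x'|\log n$. Use (2.1) with $q$ a large multiple of $\log n$, and with $\lambda$ a sufficiently large multiple of $(n|x-x'|)^{1/2}\log n+(\log n)^2$. The resulting probability is $O(n^{-2d-2})$.

By a union bound and the Borel–Cantelli lemma, a.s. for large $n$,

$$|G_n(x)-G_n(x')|\le C\{n^{-1/2}|x-x'|^{1/2}\log n+n^{-1}(\log n)^2\}$$

on the grid. Monotonicity of $F_n$ and the Lipschitz property of $F$ extend this to all $x,x'\in\Omega$. For $m\le n^2(\log n)^{-4}$ it implies

$$|G_n(x)-G_n(x')|\le C\rho_{n,m}\{1+(m^{1/2}|x-x'|)^{1/2}\}.\tag{2.8}$$

Let $mS$ have independent binomial $(m,x_j)$ coordinates. Averaging over $S$ only,

$$\tilde F_{n,m}(x)-F_n(x)=E_S\{G_n(S)-G_n(x)\}+E_S\{F(S)-F(x)\}.$$

As $E_SS=x$ and $E_S|S-x|^2\le d/m$, the first term is $O(\rho_{n,m})$ by (2.8), and the second is $O(1/m)$ by Taylor's formula.

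(ii) Take $\psi(k)=e^{-\theta k}$. Let the first coordinate of $X_i$ be the fractional part of $3/2-e^{-Z_i}$, and let the other coordinates be independent uniform variables. Put $G(x)=G_n(x,1,\dots,1)$ and $\tilde G(x)=\sum_kG(k/m)b_k(m,x)$. Then $\tilde G-G$ is the restriction of $\tilde F_{n,m}-F_n$ to an edge of $\Omega$. By (2.8), on $[1/2,3/4]$,

$$|\tilde G'(x)|=\Big|\sum_k\{G(k/m)-G(x)\}\,b_k(m,x)\frac{k-mx}{x(1-x)}\Big|\le C_1m^{1/2}\rho_{n,m}.\tag{2.9}$$

Fix $\eta\in(0,1/2)$ and put $\zeta=n^{-1/2}m^{1/4}\in[n^{-1/3},n^{-\varepsilon/4}]$. On $[\zeta,2\zeta]$, the function $h$ is of order $\log n$ and has a bounded number of jumps. For large $n$, this interval therefore contains at least $n^{3\varepsilon/4}$ disjoint intervals $I$ of length $\eta m^{-1/2}$, on each of which $h$ is constant.

Let $\Pi_I$ count the points with level in $I$ that cover some time in $\{1,\dots,n\}$. The $\Pi_I$ are independent Poisson variables with means $\pi_I=(n+h-1)|I|/h\ge n^{\varepsilon/3}$. By Stirling's formula,

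$$P\{\Pi_I\le\pi_I-(\varepsilon\pi_I\log n)^{1/2}\}\ge n^{-\varepsilon/2-o(1)}.$$

The probability that none of these events occurs is at most $\exp(-n^{\varepsilon/5})$. So a.s., for all large $n$, one of them occurs. For that $I$,

$$\#\{i\le n:Z_i\in I\}-nP(Z_1\in I)\le h(\Pi_I-\pi_I)+h|I|+2n|I|\zeta\le-c_1\eta^{1/2}n\rho_{n,m},$$

where $c_1>0$ does not depend on $\eta$.

Thus $G$ decreases by at least $c_1\eta^{1/2}\rho_{n,m}$ across a subinterval of $[1/2,3/4]$ of length at most $\eta m^{-1/2}$. Together with (2.9), this gives $2\|\tilde F_{n,m}-F_n\|\ge(c_1\eta^{1/2}-C_1\eta)\rho_{n,m}$. Choose $\eta$ small. □

**Remark 2.1.** For $n^{2/3}\le m\le n^{1-\varepsilon}$, Babu and Chaubey (2006) obtained the rate $(\log m)^{1/4}\rho_{n,m}$. Part (i) removes the factor $(\log m)^{1/4}$ and widens the range of $m$. Part (ii) shows that, in its range, no further factor can be removed under (G).

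## 3. Almost sure behaviour of the estimated density $\tilde f_{n,m}$

From now on $F$ has a density $f$ that is continuous on $\Omega$, and $m=m_n$ is non-decreasing with $m_n\to\infty$. Put

$$f^*=\max_{x\in\{0,1\}^d}f(x),\qquad\Delta_{n,m}=\|\tilde f_{n,m}-T_m\|,\qquad r_n=\Big(\frac{2m^d\log\log n}{n}\Big)^{1/2}.$$

**Theorem 3.1.** (i) *Assume* (G) *and $m^d=o(n/(\log n\log\log n))$. Then*

$$\limsup_{n\to\infty}\frac{\Delta_{n,m}}{r_n(\log m)^{1/2}}\le\Big(\frac{df^*}\theta\Big)^{1/2}\quad a.s.\tag{3.1}$$

*For every $f$ and $\theta$, there is a stationary sequence with density $f$, satisfying* (G), *for which equality holds for all such $(m_n)$.*

(ii) *Assume* (P$_a$) *with $a>1$, and $m^d\le n^{a/(a+1)-\varepsilon}$ for large $n$ and some $\varepsilon>0$. Then*

$$\limsup_{n\to\infty}\frac{\Delta_{n,m}}{r_nm^{d/(2a)}}<\infty\quad a.s.$$

*If $f^*>0$, this upper limit is a.s. positive for some stationary sequence with density $f$ satisfying* (P$_a$).

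(iii) *Assume either* (G) *and $m^d\le n(\log n)^{-3}$, or* (P$_a$) *with $a>2$ and $m^d\le n^{(a-1)/(a+1)-\varepsilon}$, for large $n$. Then*

$$\limsup_{n\to\infty}\Delta_{n,m}/r_n\ge(f^*)^{1/2}\quad a.s.\tag{3.2}$$

*Equality holds under* (B), *and in particular for independent observations.*

We need three more lemmas. A box is a product of intervals. Almost surely no observation has a rational coordinate, so rational end points will be ignored. For a given $N$ and a box $R$, let

$$\omega(R)=\max_{n\le N}\ \sup\{|\mu_n(R')|:R'\subset R\text{ is a box}\}.$$

For a large integer $M$, divide $(0,1/2)$ into the non-empty intervals $J_i=(i^2/M,(i+1)^2/M)\cap(0,1/2)$, $i\ge0$. Divide $(1/2,1)$ into their mirror images. Products of these intervals form a partition $\mathcal R_M$ of $\Omega$. Give the box $R$ with indices $i_1,\dots,i_d$ the weight $\nu_R=\prod_j(i_j+1)$. Then $|R|\le2^d\nu_RM^{-d}\le1$, and at most $(2r)^d$ boxes have weight $r$. Also,

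$$\sum_R\nu_R^{-1}\le C(\log M)^d,\qquad\sum_R\nu_R^{-b}\le C_b\quad(b>1).\tag{3.3}$$

Finally, let $\mathcal Q_{m,L}$ consist of the $(2L)^d$ cells $Q_{m,k}$ for which every $k_j$ is either less than $L$ or at least $m-L$.

**Lemma 3.1.** *There is a constant $C_0$, depending only on $d$, such that for $n\le N$, $M\le m\le2M$ and $L\le M/2$,*

$$nm^{-d}\Delta_{n,m}\le C_0\max_{R\in\mathcal R_M}\omega(R)/\nu_R,\tag{3.4}$$

$$nm^{-d}\Delta_{n,m}\le\max_{Q\in\mathcal Q_{m,L}}|\mu_n(Q)|+C_0\max_{R\in\mathcal R_M:\ \nu_R^2>L/2}\omega(R)/\nu_R.\tag{3.5}$$

**Proof.** Fix $x$. Then $nm^{-d}(\tilde f_{n,m}-T_m)(x)=\mu_n(g)$, where $g(y)=\prod_j\kappa_j(y_j)$ and $\kappa_j$ equals $b_k(m-1,x_j)$ on $(k/m,(k+1)/m)$. Each factor $\kappa=\kappa_j$ is unimodal and has integral $1/m$. We claim that

$$\sum_i(i+1)\sup_{J_i}\kappa\le C.\tag{3.6}$$

A cell meeting $J_i$ has index $i^2\le k\le(m-1)/2$. By Stirling's formula,

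$$b_k(m-1,x_j)\le b_k\big(m-1,k/(m-1)\big)\le C(k+1)^{-1/2}.$$

So each term of (3.6) is bounded. Leave out the first interval, the last two, and the at most three at or next to a mode. For every other $i$, the neighbour $J'$ of $J_i$ on the side of the mode has length at least $(i+1)/(2M)$, and $\sup_{J_i}\kappa\le\inf_{J'}\kappa$. The $i$th term is then at most $2M\int_{J'}\kappa$. Each $J'$ is used at most twice, which proves (3.6).

The mirror images obey the same bound, so $\sum_R\nu_R\sup_Rg\le C$. Write each $\kappa_j$ as an integral of the indicators of its level sets, which are intervals. This shows that

$$|\mu_n(g1_{R'})|\le\omega(R)\sup_Rg\quad\text{for every box }R'\subset R.$$

Summing over $R$ gives (3.4).

For (3.5), let $A$ be the union of the cells in $\mathcal Q_{m,L}$. The function $g1_A$ is a combination of their indicators, with non-negative coefficients of sum at most one. This gives the first term. If $\nu_R^2\le L/2$, then $R\subset A$. For the other $R$, the set $R\cap A$ is a box or is empty, so $|\mu_n(g1_{R\setminus A})|\le2\omega(R)\sup_Rg$. □

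Let $w(u)$, $0<u\le1$, be one of the functions $u\log(e/u)$, $u^{1-1/a}$ with $a>1$, or $u$. In each case $w$ is non-decreasing and $w(u)/u$ is non-increasing. Also $w(su)\le2s^{c_0}w(u)$ for $s\le1$ and some $c_0>0$. Consider the condition

$$\operatorname{Var}\mu_j(g)\le Cjw(u)\quad\text{whenever }|g|\le1_A,\ |A|\le u,\ j\ge1.\tag{3.7}$$

**Lemma 3.2.** *Assume* (3.7). *Let $R$ be a box with $|R|\le u\le1$. Let $\tau\ge1$, $\lambda>0$ and $D=\log(e+Nu/\lambda)$. If $\lambda^2\ge\tau Nw(u)$ and $\lambda\ge\tau qD^{d+2}$, then*

$$P(\omega(R)>C_0\lambda)\le Ce^{-c\tau}+CD^CN\alpha(q)/\lambda,$$

*after enlarging $C_0$ by an amount depending only on $d$ and $\|f\|$.*

**Proof.** Let $H=\lceil2D\rceil$, so that $2^{-H}Nu\le\lambda$. For $l\in\{0,\dots,H\}^d$, cut the $j$th side of $R$ into $2^{l_j}$ equal parts. Let $\omega_l$ be the maximum of $|\mu_n(I)|$ over $n\le N$ and over the resulting $2^{|l|}$ boxes $I$, where $|l|=\sum_jl_j$.

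Every sub-box of $R$ is a signed sum of $2^d$ boxes anchored at the lower corner of $R$. An anchored box lies between two anchored boxes with corners on the finest grid, whose probabilities differ by at most $d\|f\|2^{-H}u$. By binary expansion, each of the latter is a disjoint union of boxes $I$, with at most one for each $l$. Hence, without any use of (3.7),

$$\omega(R)\le2^d\sum_l\omega_l+2^dd\|f\|\lambda.\tag{3.8}$$

Put $s=1+|l|\le CD$. Since $\sum_ls^{-d-1}\le C$, it is enough to bound $\sum_lP(\omega_l>\lambda s^{-d-1})$.

Fix an integer $B\ge(2d+3)/c_0$. Split the boxes of type $l$ into at most $s^B$ groups, each with at most $\lceil2^{|l|}s^{-B}\rceil$ members. A group has total volume at most $u\min(1,Cs^{-B})$. For one group, let $g=\sum_I\epsilon_I1_I$, where the $\epsilon_I$ are independent random signs, independent of the data. Flipping the sign of a maximizing box shows that, given the data,

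$$\max_{n\le N}|\mu_n(g)|\ge\max_{n\le N}\max_I|\mu_n(I)|$$

with probability at least $1/2$.

For fixed signs, (2.1) applies with $v=Cs^{-2d-3}w(u)$. At the level $\lambda s^{-d-1}$, both entries of the minimum in (2.1) are at least $c\tau s$. Therefore

$$P(\omega_l>\lambda s^{-d-1})\le Cs^B\{e^{-c\tau s}+s^{d+1}N\alpha(q)/\lambda\}.$$

Summation over $l$ finishes the proof. □

**Lemma 3.3.** *Let $n_k$ be increasing integers, and let $q_k\ge1$ be integers with $N_k=n_k-n_{k-1}-q_k\ge1$. Let $A_k\subset\Omega$, $\lambda_k\in(0,\infty]$ and $\pi_k=\min_\pm P(\pm\mu_{N_k}(A_k)\ge\lambda_k)$. If $\sum\alpha(q_k)<\infty$ and $\sum\pi_k=\infty$, then a.s. $|\mu_{n_k}(A_k)|\ge\lambda_k-q_k$ infinitely often.*

**Proof.** Let $B_k$ be the event that $\mu_{n_k}(A_k)-\mu_{n_{k-1}+q_k}(A_k)$ is at least $\lambda_k$ if $\mu_{n_{k-1}}(A_k)\ge0$, and at most $-\lambda_k$ otherwise. On $B_k$ the asserted inequality holds. For $E\in\sigma(X_i,i\le n_{k-1})$, splitting according to the sign gives $P(E\cap B_k)\ge\pi_kP(E)-2\alpha(q_k)$. By induction,

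$$P\Big(\bigcap_{k\ge j}B_k^c\Big)\le\prod_{k\ge j}(1-\pi_k)+2\sum_{k\ge j}\alpha(q_k),$$

which tends to zero as $j\to\infty$. □

**Proof of Theorem 3.1.** *Step 1: parameters.* Choose

- $w(u)=u\log(e/u)$ and $\gamma=f^*/\theta$ in (i);
- $w(u)=u^{1-1/a}$ and $\gamma$ a large constant in (ii);
- $w(u)=u$ and $\gamma=f^*$ in (iii).

Condition (3.7) holds in (i) and (ii) by Lemma 2.1. It holds in (iii) under (B), because then

$$j^{-1}\operatorname{Var}\mu_j(g)\le P(A)+2\sum_k\min\{Cu^2,4\alpha(k)\}=P(A)+o(u)\quad(u\to0).$$

The same bounds and the continuity of $f$ show that, for fixed $L$ and as $M\to\infty$,

$$\sup_jj^{-1}\operatorname{Var}\mu_j(Q)\le(\gamma+o(1))\,w(M^{-d}),\qquad Q\in\mathcal Q_{M,L}.\tag{3.9}$$

Let $q=q(N)$ be $\lceil3\theta^{-1}\log N\rceil$ under (G), and $\lceil N^{1/(1+a)}\rceil$ under (P$_a$). Put

$$t=\log\log N,\qquad\Lambda=\{2Nw(M^{-d})t\}^{1/2},\qquad D=\log(e+NM^{-d}/\Lambda).$$

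We claim that, uniformly in $M\le m_N$ as $N\to\infty$,

$$qtD^{d+2}=o(\Lambda),\qquad N\alpha(q)/\Lambda=O(N^{-c}).\tag{3.10}$$

Under (P$_a$), the restrictions on $m$ give $\Lambda\ge N^{1/(1+a)+c}$, which suffices. Under (G), we have $N\alpha(q)=O(N^{-2})$, and $\Lambda\ge N^{1/4}$ if $M^d\le N^{1/2}$. So let $M^d>N^{1/2}$. In case (i), $y=NM^{-d}/(t\log N)$ tends to infinity, $\Lambda\asymp qty^{1/2}$ and $D=O(\log y)$. In case (iii), $y=NM^{-d}\ge(\log N)^3$, $\Lambda\ge y^{1/2}$, $qt=O(y^{1/3}\log y)$ and $D=O(\log y)$. This proves (3.10).

*Step 2: a maximal inequality in $n$ and $m$.* In Steps 2 and 3, assume (B) in case (iii). Fix $\varepsilon\in(0,1/2)$, unrelated to the $\varepsilon$ of the statement. We show that, for some $\eta\in(0,\varepsilon)$ and all large $N$ and $M$ with $M\le m_N$,

$$P\Big(\max_{n\le N}\ \max_{M\le m\le(1+\eta)M}nm^{-d}\Delta_{n,m}>\{(1+\varepsilon)(\gamma+\varepsilon)^{1/2}+\varepsilon\}\Lambda\Big)\le C_\varepsilon(\log N)^{-1-\varepsilon}.\tag{3.11}$$

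Put $\beta=\varepsilon/(C_0^2+2dC_0)$. Apply Lemma 3.2 to $R\in\mathcal R_M$ with

$$u=2^d\nu_RM^{-d},\qquad\lambda=\beta\nu_R\Lambda,\qquad\tau=2^{1-d}\beta^2\nu_Rt.$$

Its hypotheses follow from $w(u)\le2^d\nu_Rw(M^{-d})$ and (3.10). By (3.3), the last term of (3.5) exceeds $C_0^2\beta\Lambda$ with probability at most

$$C\sum_{R:\ \nu_R^2>L/2}e^{-c\beta^2\nu_Rt}+O(N^{-c}).$$

Fix $L$ so large that this is $O(e^{-2t})$.

Next, compare a cell $Q\in\mathcal Q_{m,L}$ with the corresponding cell $Q'\in\mathcal Q_{M,L}$. By reflection, assume that they lie near the origin. Changing one side at a time expresses $1_Q-1_{Q'}$ as a signed sum of at most $2d$ indicators of boxes. Each of these boxes lies in one of the slabs

$$\{y\in[0,L/M]^d:\ k/((1+\eta)M)\le y_j\le k/M\},\qquad1\le k\le L,\ 1\le j\le d.$$

The slabs do not depend on $m$, and have volume at most $u=\eta L^dM^{-d}$.

Apply Lemma 3.2 to each slab, with $\lambda=\beta\Lambda$ and with $\tau$ a fixed multiple of $t$ such that $c\tau\ge2t$. Since $w(u)\le2(\eta L^d)^{c_0}w(M^{-d})$, the hypotheses hold once $\eta$ is small enough. Thus, outside an event of probability $O(e^{-2t})$, we have $|\mu_n(Q)-\mu_n(Q')|\le2dC_0\beta\Lambda$ for all these $n$, $m$ and $Q$.

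Finally, apply (2.2) to the $(2L)^d$ cells $Q'$, with $\sigma^2=(\gamma+\varepsilon)w(M^{-d})$. This is allowed by (3.9) and (3.10). Inserting the three estimates in (3.5) proves (3.11).

*Step 3: upper bounds.* Divide the integers $n$ into maximal runs on which both $\lfloor\log n/\log(1+\eta)\rfloor$ and $\lfloor\log m_n/\log(1+\eta)\rfloor$ are constant. For the $r$th run, let $N$ be its last element and $M$ its smallest degree.

Both sequences are non-decreasing, and $m_n\le n$ for large $n$. Hence $r\le C_\eta\log N$, and the bounds (3.11) are summable over the runs. Within a run, $N\le(1+\eta)n$ and $w(M^{-d})\le(1+\eta)^dw(m_n^{-d})$. The Borel–Cantelli lemma, followed by $\varepsilon\downarrow0$, gives

$$\limsup_{n\to\infty}\frac{\Delta_{n,m}}{m^d\{2w(m^{-d})\log\log n/n\}^{1/2}}\le\gamma^{1/2}\quad\text{a.s.}$$

This is the upper bound in each of the three cases.

*Step 4: lower bounds.* There is nothing to prove if $f^*=0$. By reflection, assume $f(0)=f^*>0$. Put $Q_m=(0,1/m]^d$ and $p_m=P(Q_m)\sim f^*m^{-d}$. Evaluating (1.2) at the origin gives

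$$\Delta_{n,m}\ge m^d|\mu_n(Q_m)|/n.\tag{3.12}$$

Fix $\varepsilon\in(0,1/2)$, and let $n_k=\lceil1/\varepsilon\rceil^k$, $q=q_k=q(n_k)$ and $m=m_{n_k}$. With $\ell=Kq$ as in Lemma 2.2(b), put $\sigma^2=\ell^{-1}\operatorname{Var}\mu_\ell(Q_m)$. We shall check in each case that, for large $k$,

$$\sigma^2\ge cw(m^{-d}),\qquad\operatorname{Var}\mu_q(Q_m)\le2q\sigma^2.\tag{3.13}$$

Given (3.13), the relations (3.10) allow us to use (2.3) with $N=N_k\ge(1-2\varepsilon)n_k$ and $t=\log\log n_k$. The probabilities so obtained are at least $c_\varepsilon/k$. Also $\sum\alpha(q_k)<\infty$ and $q_k=o(\lambda)$. By Lemma 3.3 and (3.12),

$$\limsup_{k\to\infty}\frac{\Delta_{n_k,m}}{m^d\sigma(2\log\log n_k/n_k)^{1/2}}\ge(1-\varepsilon)(1-2\varepsilon)^{1/2}\quad\text{a.s.}\tag{3.14}$$

In case (iii), let $\Gamma_i$ be the lag $i$ covariance of the indicators of $Q_m$. Then

$$j^{-1}\operatorname{Var}\mu_j(Q_m)=p_m(1-p_m)+2\sum_{i\ge1}(1-i/j)_+\Gamma_i.$$

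We have $\Gamma_i\ge-\min\{p_m^2,\alpha(i)\}$, and the sum of these minima is $o(p_m)$. Hence $\sigma^2\ge(1-o(1))p_m$. Since the weights $(1-i/j)_+$ increase with $j$, we also get $q^{-1}\operatorname{Var}\mu_q(Q_m)\le\sigma^2+o(p_m)$. So (3.13) holds, and (3.14) gives (3.2) as $\varepsilon\downarrow0$.

For (i) and (ii) we construct an *extremal sequence*. Let $X$ have density $f$, and let $\phi$ be the distribution function of the largest coordinate $\bar X$ of $X$. The variable $Z=-\log(1-\phi(\bar X))$ is standard exponential. Take $(Z_i)$ from Lemma 2.3, and use $\xi_i$ to draw $X_i$ from the conditional law of $X$ given $Z=Z_i$. Then $(X_i)$ is stationary, has density $f$, and satisfies $\alpha(k)\le\psi(k)$. Moreover, a.s.,

$$X_i\in Q_m\iff Z_i\le y_m:=-\log(1-p_m).$$

Put $h=h(y_m)$. Then $h\sim d\theta^{-1}\log m$ in (i) and $h\asymp m^{d/a}$ in (ii). In both cases $h\le q\le\varepsilon\ell$ for large $k$. By (2.6), all $\Gamma_i$ are non-negative, which gives the second part of (3.13). As $\sum_{|i|<h}(1-|i|/h)=h$, (2.6) also gives

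$$\sigma^2\ge(1-\varepsilon)\,y_me^{-2y_m}h=(1-\varepsilon-o(1))\,p_mh.\tag{3.15}$$

Thus (3.13) holds. Substituting (3.15) in (3.14) and letting $\varepsilon\downarrow0$ gives equality in (3.1), and positivity in (ii). □

We turn to consistency, where polynomial mixing rates of every order are allowed.

**Theorem 3.2.** (i) *If*

$$\sum_{n\ge2}\frac1n\exp\Big(-\frac{\varepsilon n}{m_n^d\log n}\Big)<\infty\quad\text{for every }\varepsilon>0,\tag{3.16}$$

*then $\|\tilde f_{n,m}-f\|\to0$ a.s. for every stationary sequence with density $f$ satisfying* (G).

(ii) *Let $a>0$. If*

$$\sum_{n\ge1}\big(m_n^d/n\big)^{1+a}<\infty,\tag{3.17}$$

*then $\|\tilde f_{n,m}-f\|\to0$ a.s. for every stationary sequence with density $f$ satisfying* (P$_a$).

(iii) *If $f^*>0$, then* (3.16) *and* (3.17) *are also necessary for the respective conclusions.*

**Proof.** Let $S_j$ be binomial $(m-1,x_j)$ and $\xi_j$ uniform on $(0,1)$, all independent, and put $Y_j=(S_j+\xi_j)/m$. Then

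$$T_m(x)=Ef(Y),\qquad|EY-x|\le C/m,\qquad E|Y-x|^2\le C/m.\tag{3.18}$$

In particular $\|T_m-f\|\to0$. Let $n_k=2^k$, and put

$$\chi_k=\frac{n_k}{m_{n_k}^d\log n_k},\qquad z_k=n_k\big(m_{n_k}^d/n_k\big)^{1+a}.$$

Since $m_n$ is monotone, (3.16) is equivalent to $\sum_ke^{-\varepsilon\chi_k}<\infty$ for every $\varepsilon>0$, and (3.17) is equivalent to $\sum_kz_k<\infty$.

*Sufficiency.* Fix $\varepsilon>0$ and let $N=n_k$. Let $M$ range over the powers of two between a large constant and $m_N$. For $R\in\mathcal R_M$, put $u=2^d\nu_RM^{-d}$ and $\lambda=\varepsilon Nu$. It is enough to show that

$$\sum_k\sum_M\sum_{R\in\mathcal R_M}P(\omega(R)>C_0\lambda)<\infty.\tag{3.19}$$

Indeed, (3.4) and the Borel–Cantelli lemma then give $\Delta_{n,m_n}\le C\varepsilon$ for $N/2<n\le N$ and all large $k$, with $C$ independent of $\varepsilon$. Note that $D=\log(e+1/\varepsilon)$ is now a constant.

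In case (i), $\chi_k\to\infty$ and $w(u)=u\log(e/u)\le Cu\log N$. Lemma 3.2 applies with $q=\lceil3\theta^{-1}\log N\rceil$ and $\tau=c_\varepsilon Nu/\log N$. The probability in (3.19) is therefore at most

$$C\exp\{-c_\varepsilon\nu_RN/(M^d\log N)\}+C_\varepsilon N^{-2}.$$

There are $O(N)$ pairs $(M,R)$. The sum over them is at most $C_\varepsilon(e^{-c_\varepsilon\chi_k}+2^{-k})$, which is summable in $k$.

In case (ii), put $z=N(Nu)^{-1-a}$. Then $z\le z_k\to0$, and so $Nu\to\infty$. By (3.8), we need only bound $P(\max_{n\le N}|\mu_n(I)|\ge\lambda')$ for at most $C_\varepsilon$ boxes $I\subset R$, with $c_\varepsilon Nu\le\lambda'\le\varepsilon Nu$.

Take $q=\lfloor\lambda'/(16(1+a))\rfloor$. The lag $i$ covariance of the indicators of $I$ is at most $C\min(u,i^{-a})\le C(u/i)^{a/(1+a)}$. So Lemma 2.2(a) applies with $v=Cu^{a/(1+a)}q^{1/(1+a)}$, and

$$\frac{eNv}{q\lambda'}\le C_\varepsilon z^{1/(1+a)},\qquad\frac{\lambda'}{8q}\ge1+a,\qquad\frac{N\alpha(q)}{\lambda'}\le C_\varepsilon z.$$

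The second form of that lemma bounds the probability in (3.19) by $C_\varepsilon z$ for large $k$. By (3.3), the sum over $R$ and $M$ is at most $C_\varepsilon z_k$. This proves (3.19).

*Necessity.* Assume $f(0)=f^*>0$, and take the extremal sequence of Step 4 above. Write $n=n_k$ and $m=m_{n_k}$.

Suppose first that $\chi_k\not\to\infty$ in the geometric case, or that $z_k\not\to0$ in the polynomial case. Along a subsequence, $ny_m/h(y_m)$ is then bounded: it is at most $C\chi_k$ in the first case, and at most $Cz_k^{-1/a}$ in the second. By (2.7), $P(\tilde f_{n,m}(0)=0)\ge c$ along this subsequence. This rules out a.s. convergence to $f(0)$.

Next, in the geometric case, let $\chi_k\to\infty$ and $\sum_ke^{-\varepsilon_0\chi_k}=\infty$ for some $\varepsilon_0>0$. The indices with $m^d<n^{1/2}$ contribute a finite sum, and we give them $\lambda_k=\infty$. For the others, apply Lemma 2.2(b) with $\varepsilon=1/4$, $q=\lceil3\theta^{-1}\log n\rceil$, $N=n/2-q$ and $t=\beta\chi_k$, where $0<\beta\le\varepsilon_0$.

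Here (3.15) and Lemma 2.1 give $\sigma^2\asymp m^{-d}\log n$. Thus $\lambda\asymp\beta^{1/2}nm^{-d}$ and $qt\asymp\beta nm^{-d}$, with constants independent of $\beta$. For small $\beta$, the condition $qt\le\delta\lambda$ holds. The probabilities in (2.3) have a divergent sum, and $q=o(\lambda)$. Lemma 3.3 and (3.12) show that a.s. $\Delta_{n,m}\ge c\beta^{1/2}$ infinitely often.

Finally, in the polynomial case, let $z_k\to0$ and $\sum_kz_k=\infty$. Put $\lambda=2np_m$. Then $\lambda^{-a}\asymp z_kp_m$, so for large $k$ we have $\lambda^{-a}\le y_m$ and $\lceil\lambda\rceil\le n/4$. The expected number of Poisson points $(s,y)$ with $n/2<s\le3n/4$ and $y\le\lambda^{-a}$ is at least

$$\frac n8\int_0^{\lambda^{-a}}y^{1/a}\,dy\ge cz_k.$$

These regions are disjoint for different $k$, so a.s. infinitely many of them contain a point. Such a point has $h(y)\ge\lambda$, and it forces at least $\lambda$ of $X_1,\dots,X_n$ into $Q_m$. Then $\tilde f_{n,m}(0)\ge2m^dp_m$, and the right side tends to $2f^*$. □

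**Remark 3.1.** Condition (3.16) holds if $m^d=o(n/(\log n\log\log n))$, and fails if $m^d\asymp n/(\log n\log\log n)$. So, when $f^*>0$, the law (3.1) reaches the consistency threshold. For $d=2$, the range $m\le n^{3/8-\varepsilon}$ of Babu and Chaubey (2006) becomes $m=o(\{n/(\log n\log\log n)\}^{1/2})$. For $m^d\asymp n^{a/(1+a)}(\log n)^{-b}$, condition (3.17) holds exactly when $b>1/(1+a)$.

Adding the bias gives rates for the total error.

**Corollary 3.1.** *Let $f$ be Hölder of order $\beta\in(0,2]$, meaning for $\beta>1$ that its gradient is Hölder of order $\beta-1$. Under* (G), *with $m\asymp\{n/(\log n\log\log n)\}^{1/(\beta+d)}$,*

$$\|\tilde f_{n,m}-f\|=O\big(\{n^{-1}\log n\log\log n\}^{\beta/(2\beta+2d)}\big)\quad a.s.$$

*Under* (P$_a$) *with $a>1$, and with $m\asymp(n/\log\log n)^{1/(\beta+d+d/a)}$,*

$$\|\tilde f_{n,m}-f\|=O\big(\{n^{-1}\log\log n\}^{\beta/(2\beta+2d+2d/a)}\big)\quad a.s.$$

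**Proof.** By (3.18), and Taylor's formula when $\beta>1$, we have $\|T_m-f\|=O(m^{-\beta/2})$. The stated degrees satisfy the restrictions of Theorem 3.1(i) and (ii), and they balance the bias against the bounds given there. □

**Remark 3.2.** For $d=2$ and $\beta=3/2$, Theorem 3.1 of Babu and Chaubey (2006) gives the rate $n^{-3/16+\varepsilon}$ under (G). Corollary 3.1 gives $n^{-3/14}$ up to logarithms, and it already improves on the exponent $3/16$ under (P$_a$) with $a>4$.

**Remark 3.3.** Our sharpness statements concern the stochastic error and the consistency thresholds. We do not identify the best constant in Theorem 3.1(ii). When $f^*=0$, (3.1) says only that $\Delta_{n,m}=o(r_n(\log m)^{1/2})$, and the exact order is left open.

## References

Babu, G.J., Canty, A.J., Chaubey, Y.P., 2002. Application of Bernstein polynomials for smooth estimation of a distribution and density function. J. Statist. Plann. Inference 105, 377–392.

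Babu, G.J., Chaubey, Y.P., 2006. Smooth estimation of a distribution and density function on a hypercube using Bernstein polynomials for dependent random vectors. Statist. Probab. Lett. 76, 959–969.

Bouezmarni, T., Rombouts, J.V.K., Taamouti, A., 2010. Asymptotic properties of the Bernstein density copula estimator for α-mixing data. J. Multivariate Anal. 101, 1–10.

Daayeb, H., Khardani, S., Ouimet, F., 2025. Dirichlet kernel density estimation for strongly mixing sequences on the simplex. arXiv:2506.08816.

de Haan, L., 1984. A spectral representation for max-stable processes. Ann. Probab. 12, 1194–1204.

Deheuvels, P., 1974. Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité. C. R. Acad. Sci. Paris Sér. A 278, 1217–1220.

Deheuvels, P., Mason, D.M., 1994. Functional laws of the iterated logarithm for local empirical processes indexed by sets. Ann. Probab. 22, 1619–1661.

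Dombry, C., Eyi-Minko, F., 2012. Strong mixing properties of max-infinitely divisible random fields. Stochastic Process. Appl. 122, 3790–3811.

Doukhan, P., Massart, P., Rio, E., 1994. The functional central limit theorem for strongly mixing processes. Ann. Inst. H. Poincaré Probab. Statist. 30, 63–82.

Gawronski, W., 1985. Strong laws for density estimators of Bernstein type. Period. Math. Hungar. 16, 23–43.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

Leblanc, A., 2012. On the boundary properties of Bernstein polynomial estimators of density and distribution functions. J. Statist. Plann. Inference 142, 2762–2778.

Lu, L., 2015. On the uniform consistency of the Bernstein density estimator. Statist. Probab. Lett. 107, 52–61.

Ouimet, F., 2021. Asymptotic properties of Bernstein estimators on the simplex. J. Multivariate Anal. 185, 104784.

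Ouimet, F., 2022. On the boundary properties of Bernstein estimators on the simplex. Open Statist. 3, 48–62.

Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin.

Stout, W.F., 1974. Almost Sure Convergence. Academic Press, New York.

Tenbusch, A., 1994. Two-dimensional Bernstein polynomial density estimators. Metrika 41, 233–253.

Vitale, R.A., 1975. A Bernstein polynomial approach to density function estimation. In: Statistical Inference and Related Topics, vol. 2. Academic Press, New York, pp. 87–99.
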